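\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\PP}{\mathsf P}
\newcommand{\EE}{\mathsf E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\DeclareMathOperator{\osc}{osc}

\title{Optimal Uniform Bernstein Type Inequalities for\\
Multivariate Point Processes via Electrical Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that two given metrics bound the predictable first and second
variations of the increments of a family of stochastic integrals of a
multivariate point process. For every pair of metrics we determine, up to
universal constants, how large the supremum of the family can be when its jumps
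are bounded. The answer is a $\gamma_2$ term plus a new chaining functional
whose links are electrical networks. We also determine the largest expected
supremum under a normalized Bernstein condition on each integrand. The two
answers are far apart: on a planar lattice with $N$ points they are of order
$\log^*N$ and $\sqrt{\log N}$. As an application, we obtain the worst-case rate
of uniform convergence, at every sample size beyond a trivial threshold, for
bounded function classes with prescribed $L^1$ and $L^2$ increments.

\medskip\noindent
\emph{Keywords:} Bernstein inequality, Effective resistance, Generic chaining,
Glivenko--Cantelli class, Multivariate point process.
\end{abstract}

\section{Introduction}

Exponential inequalities for one martingale are well understood, and generic
chaining is the usual way to make them uniform over an index set; see Talagrand
\cite{t14}. Our aim is to find the best uniform inequality for stochastic
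integrals of point processes that can be drawn from first and second moment
information on their increments.

We start from the inequality of Freedman \cite{f}, in its continuous time form
\cite{sw}. If a local martingale $M$ starts at zero and has jumps bounded by
$K$, then
\[
\PP\big(M_t\ge x\text{ and }\langle M\rangle_t\le y^2\text{ for some }t\big)
\le\exp\Big(-\frac{x^2}{2(y^2+Kx)}\Big).
\]
By a theorem of van de Geer \cite{v}, a Bernstein moment condition on the jumps
serves just as well as the bound $K$.

Let $\mu$ be a multivariate point process with compensator $\nu$, where
predictable jump times are allowed \cite{js}. For a stochastic integral
$X=W*(\mu-\nu)$ we follow Wang, Lin and Su \cite{wls} and write $\Xi(W)$,
$C(W)$ and $Q(W,k)$ for the compensators\footnote{We read the last term of
\cite[(1.10)]{wls} as summed over $s\le t$. All references to \cite{wls} are to
the arXiv version.} of
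\[
\sum_{s\le\cdot}(\Delta X_s)^+,\qquad \sum_{s\le\cdot}(\Delta X_s)^2,\qquad
\sum_{s\le\cdot}\big((\Delta X_s)^+\big)^k .
\]
Fix $T>0$ and a countable set $\Psi$ with two metrics $d_1,d_2$. We consider
families $X^\psi=W^\psi*(\mu-\nu)$, $\psi\in\Psi$, such that almost surely
\begin{equation}\label{D}
\Xi(W^a-W^b)_T+\Xi(W^b-W^a)_T\le d_1(a,b),\qquad C(W^a-W^b)_T\le d_2(a,b)^2
\end{equation}
for all $a,b\in\Psi$. Either constraint may be absent, in which case all terms
involving that metric are omitted below. We write $X(\psi)=X^\psi_T$ and
$\osc_Ag=\sup_{a,b\in A}|g(a)-g(b)|$.

Theorem 1.2 of \cite{wls} states that a Bernstein condition on each $W^\psi$
gives $\sup_\psi|X(\psi)|$ an exponential tail at the scale
$\gamma_2(\Psi,d_2)+\gamma_1(\Psi,d_1)$, where $\gamma_1,\gamma_2$ are
Talagrand's functionals. This is an attractive statement, because $d_1$ is an
$L^1$ distance while the classical bound needs an $L^\infty$ distance. It is,
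however, not correct. Let $\mu$ be a Poisson process of total intensity one with
marks uniform on $\{1,\dots,N\}$, and take $W^0=0$ and $W^i=1_{\{i\}}$. The
hypotheses hold with $K=1$, and $\gamma_2+\gamma_1=O(\sqrt{(\log N)/N})$. Yet
$\max_iX(i)\ge1-1/N$ with probability $1-1/e$. The step that fails is
\cite[(1.18)]{wls}, which uses $d_1$ as the Bernstein constant of an increment.

This leaves a natural question. \emph{Which functional of $(\Psi,d_1,d_2)$ is
the correct one?} We answer it first for bounded jumps. After scaling, we may
assume
\begin{equation}\label{J}
|\Delta X^a_t-\Delta X^b_t|\le1,\qquad a,b\in\Psi,\ t\le T.
\end{equation}

Put $G=[0,1]^\Psi$ and $\nabla_{ab}g=g(a)-g(b)$. A \emph{wiring} assigns
numbers $w_{ab},w'_{ab}\ge0$ to finitely many pairs $\{a,b\}\subset\Psi$. Its
\emph{energy} and its \emph{volume} are
\[
\cE(g)=\sum\big(w_{ab}|\nabla_{ab}g|+w'_{ab}|\nabla_{ab}g|^2\big)
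\quad\text{and}\quad
\sum\big(w_{ab}\,d_1(a,b)+w'_{ab}\,d_2(a,b)^2\big).
\]
It \emph{connects} a finite set $A$ if $\cE(g)\ge1$ for every $g\in G$ with
$\osc_Ag=1$. Let $\ell(A)$ be the infimum of the volumes of the wirings that
connect $A$, and set
\[
\ell(\Psi)=\sup_A\ell(A),\qquad \delta(a,b)=\ell(\{a,b\})^{1/2}.
\]
With $d_2$ alone, $\ell(A)$ is the least volume of wire which makes the
effective resistance between any two points of $A$ at most one, and
$\delta=d_2$. With $d_1$ alone, $\ell(A)$ is the value of the cut relaxation of
the Steiner tree problem, and $\delta=\sqrt{d_1}$.

A \emph{linkage} of a finite set $\Phi\subset\Psi$ consists of a nonempty set
of \emph{roots} $R\subset\Phi$ and finitely many \emph{links} $A_i\subset\Phi$
with weights $u_i\ge1$ such that $\sum_ie^{-u_i}\le1$. The \emph{price} of
$A_i$ is $p(u_i,\ell(A_i))$, where
\[
p(u,r)=\frac{u}{\log(1+u/r)},\qquad p(u,0)=0 .
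\]
This function increases in both variables, and $p(u,r)\ge r$. A \emph{chain}
from $\psi$ to $R$ is a sequence of links in which the first contains $\psi$,
consecutive links intersect, and the last meets $R$. It may be empty if
$\psi\in R$. Define
\[
\tau(\Phi)=\inf_{\text{linkages}}\Big\{\log|R|+\max_{\psi\in\Phi}\
\min_{\text{chains from $\psi$ to $R$}}\ \sum_i p\big(u_i,\ell(A_i)\big)\Big\},
\]
\[
\Gamma(\Phi)=\gamma_2(\Phi,\delta)+\tau(\Phi),\qquad
\Gamma=\sup_{\Phi\text{ finite}}\Gamma(\Phi).
\]
Below, $c$ and $C$ are positive universal constants whose values may change,
and $\|Z\|_{\exp}=\inf\{b>0:\EE e^{|Z|/b}\le2\}$.

\begin{theorem}\label{main}
Taking the supremum over all point processes and all families satisfying
\eqref{D} and \eqref{J}, we have
\[
c\,\Gamma\le\sup\|\osc_\Psi X\|_{\exp}\le C\,\Gamma .
\]
In particular $\PP(\osc_\Psi X>Cy\Gamma)\le2e^{-y}$ for all $y>0$. If
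$\ell(\Psi)\ge1$, then also $\sup\EE\osc_\Psi X\ge c\,\Gamma$. Both lower bounds
hold already for Poisson processes and deterministic integrands.
\end{theorem}

Next we replace \eqref{J} by the Bernstein condition of \cite{wls}, in the
normalized form
\begin{equation}\label{B}
C(W^\psi)_T\le1,\qquad Q(W^\psi,k)_T\le\frac{k!}{2}\,C(W^\psi)_T,
\qquad k\ge3,\ \psi\in\Psi .
\end{equation}
Let $h\ge1$ and let $\Phi,R\subset\Psi$ be finite and nonempty. Consider the
wirings with $\cE(g)\ge1$ for every $g\in G$ that vanishes on $R$ and has
$\max_\Phi g=1$. Let $\ell_h(\Phi|R)$ be the infimum of their volumes, computed
with the metrics $d_1/h$ and $d_2/h$. Put
\[
\beta=\inf\Big\{h\ge1:\ \sup_\Phi\ell_h(\Phi|R)\le1
\text{ for some $R$ with }\log|R|\le h\Big\}.
\]

\begin{theorem}\label{bern}
Taking the supremum over all point processes and all families satisfying
\eqref{D} and \eqref{B}, we have
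\[
c\,\beta\le1+\sup\EE\sup_{\psi\in\Psi}X(\psi)\le C\,\beta .
\]
\end{theorem}

If the first bound in \eqref{B} is relaxed to $C(W^\psi)_T\le v$ with $v\ge1$,
the same proof works with an upper constant depending on $v$. We do not
determine that dependence.

The earlier results closest to these are of four kinds. Generic chaining for
Bernstein increments \cite{t14,d,hs} needs $L^\infty$ or Bernstein-type control
of each increment, and the martingale inequalities of \cite{v,n} need brackets;
neither is supplied by \eqref{D}. Talagrand \cite{t90} and Bednorz
\cite{b06,b10} studied the worst process under one Orlicz condition on the
increments, without martingale structure or a bound on the jumps. Bednorz and
Martynek \cite{bm} characterized the supremum of an infinitely divisible process
in terms of its whole L\'evy measure. Finally, for i.i.d.\ bounded vectors,
Blanchard and Vor\'a\v cek \cite{bv}, following Cohen and Kontorovich \cite{ck},
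found the worst case when only the means or the variances of the coordinates are
prescribed. For binary vectors with prescribed pairwise distances, Blanchard,
Cohen and Kontorovich \cite{bck} found the best sufficient condition for
uniform convergence that can be expressed by covering numbers. We know of no
earlier two-sided bound for a general variance metric $d_2$, or for a pair of
metrics.

Both theorems are proved in Section 2. In Section 3 we evaluate $\Gamma$ and
$\beta$ on lattices and apply Theorem \ref{main} to empirical processes.

\section{Proofs of Theorems \ref{main} and \ref{bern}}

Call a finite Borel measure $m$ on $G$ \emph{feasible} if, for all $a,b$,
\[
\int|\nabla_{ab}g|\,dm\le d_1(a,b),\qquad\int|\nabla_{ab}g|^2\,dm\le d_2(a,b)^2 .
\]
Let $(g_i)$ be a Poisson process with intensity $m$, let $(\epsilon_i)$ be
independent fair signs, and put $X^m(\psi)=\sum_i\epsilon_ig_i(\psi)$. Giving
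the points independent uniform times in $[0,T]$ realizes $X^m$ as a family of
Poisson integrals satisfying \eqref{D} and \eqref{J}. For finite $\Phi$ define
\[
s(\Phi)=\sup_{m\text{ feasible}}\EE\max_\Phi X^m
=\tfrac12\sup_{m\text{ feasible}}\EE\osc_\Phi X^m<\infty .
\]
For a wiring, put $N_1(g)=\sum w_{ab}|\nabla_{ab}g|$ and
$N_2(g)=(\sum w'_{ab}|\nabla_{ab}g|^2)^{1/2}$, so that $\cE=N_1+N_2^2$. We
write $B(x,r)=\{y\in\Psi:\delta(x,y)<r\}$, and $\varepsilon_g$ is the Dirac mass
at $g$. We need four lemmas.

\begin{lemma}\label{dual}
{\rm(a)} Let $G_0\subset G$ be closed, and suppose that some wiring has
$\cE\ge1$ on $G_0$. The infimum of the volumes of such wirings equals the
largest mass of a feasible measure carried by $G_0$.

{\rm(b)} If a wiring connects $A$, then for every real function $g$,
\begin{equation}\label{osc}
\osc_Ag\le N_1(g)+N_2(g),\qquad (\osc_Ag)^2\le\cE(g)\ \text{ if }\osc_Ag\le1 .
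\end{equation}
Moreover $\delta$ is a pseudometric, $\delta^2\le d_1\wedge d_2^2$, and
\begin{equation}\label{delta}
\delta(a,b)^2=\max_{m\text{ feasible}}\int|\nabla_{ab}g|^2\,dm .
\end{equation}

{\rm(c)} For $x\in\Psi$ and $r>0$ there is a bump $\chi_{x,r}\in G$, equal to
$1$ on $B(x,r)$ and to $0$ off $B(x,4r)$, such that
$r^2|\nabla_{ab}\chi_{x,r}|\le d_1(a,b)$ and
$r|\nabla_{ab}\chi_{x,r}|\le d_2(a,b)$. If finitely many balls $B(x_i,4r_i)$
are disjoint, then $\frac12\sum_ir_i^2\varepsilon_{\chi_{x_i,r_i}}$ is feasible.
\end{lemma}

\begin{proof}
(a) The mass is at most $\int\cE\,dm$, which is at most the volume. Conversely,
suppose that the infimum $l$ is positive. Every wiring of volume at most one has
$\min_{G_0}\cE\le1/l$. Since $G_0$ is compact, the minimax theorem gives a
probability $\pi$ on $G_0$ with $\int\cE\,d\pi\le1/l$ for all these wirings.
Testing on wirings with a single term shows that $l\pi$ is feasible.

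(b) Let $h=\osc_Ag>0$. Shifting and truncating $g/h$ shows that
$\cE(g/h)\ge1$, which gives \eqref{osc}. Integrating the second inequality of
\eqref{osc} and using (a) gives \eqref{delta}. The other claims follow from
\eqref{delta}.

(c) Let $\mathsf d$ be the shortest path pseudometric for the edge lengths
$\min(d_1/r^2,d_2/r)$, and put $\chi_{x,r}=1\wedge(2-\mathsf d(x,\cdot))^+$. The
gradient bounds are clear. The mass $r^2$ placed at the function
$1\wedge\mathsf d(x,\cdot)$ is feasible, so $\mathsf d(x,y)\ge1$ implies
$\delta(x,y)\ge r$. If $\mathsf d(x,y)<2$, take a path of length less than $2$
and split its edges according to which term attains the minimum. This gives
$\nabla_{xy}g=\alpha_1+\alpha_2$ with $\int|\alpha_1|\,dm\le2r^2$ and
$\|\alpha_2\|_{L^2(m)}\le2r$ for all feasible $m$. On $G$ we have
$|\nabla_{xy}g|\le|\alpha_1|^{1/2}+|\alpha_2|$, so $\delta(x,y)<4r$. Finally, a
pair $\{a,b\}$ meets at most two of the disjoint balls.
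\end{proof}

The next lemma shows that the oscillation over a link behaves like a single
Poisson variable.

\begin{lemma}\label{link}
Assume \eqref{D} and \eqref{J}. For finite $A$ and $u,y\ge1$,
\[
\PP\big(\osc_AX>8y\,p(u,\ell(A))\big)\le4e^{-yu}.
\]
Also $\PP\big(|X(a)-X(b)|>\sqrt{2y}\,\delta(a,b)+y\big)\le2e^{-y}$ for all $y>0$.
\end{lemma}

\begin{proof}
Let $M$ be a purely discontinuous local martingale in a Euclidean space, with
$M_0=0$ and $|\Delta M|\le1$. Suppose that the compensator $\langle M\rangle$ of
$\sum|\Delta M|^2$ satisfies $\langle M\rangle_T\le r$. Then for $\lambda>0$,
\begin{equation}\label{pin}
\PP(|M_T|\ge x)\le2\exp\big(-\lambda x+r(e^\lambda-1-\lambda)\big).
\end{equation}
This follows by the argument of Pinelis \cite{p}. The Hessian of
$f=\cosh(\lambda|\cdot|)$ is at most $\lambda^2f$ times the identity, and
$f(x+z)\le f(x)e^{\lambda|z|}$. Hence, for $|z|\le1$,
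\[
0\le f(x+z)-f(x)-f'(x)z\le f(x)(e^\lambda-1-\lambda)|z|^2 .
\]
Put $S=(e^\lambda-1-\lambda)\langle M\rangle$. By It\^o's formula, the
differential of the compensator of $f(M)$ is at most $f(M_-)\,dS$. Since
$1+\Delta S\le e^{\Delta S}$, integration by parts shows that $f(M)e^{-S}$ is a
supermartingale. This gives \eqref{pin}.

Now take $r>\ell(A)$ and a wiring of volume at most $r$ which connects $A$. Keep
only the coordinates of $X$ that occur in $A$ or in the wiring, and subtract one
of them from all of them. The resulting vector has bounded jumps and equals
$x*(\mu^X-\nu^X)$, where $\mu^X$ is its jump measure and $\nu^X$ the
compensator. Both measures are carried by $\{\osc x\le1\}$, and
$\cE*\nu^X_T\le r$ by \eqref{D}.

Let $O=\{N_1\le1,\ N_2\le1\}$, $X'=x1_O*(\mu^X-\nu^X)$ and
$\phi=1_{O^c}+N_11_O$. Then $0\le\phi\le1\wedge\cE$, and
\[
\osc_A(X_T-X'_T)+N_1(X'_T)\le\phi*(\mu^X+\nu^X)_T .
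\]
By \eqref{osc}, it follows that $\osc_AX\le|M^1_T|+2r+2|M^2_T|$, where
\[
M^1=\phi*(\mu^X-\nu^X),\qquad
M^2=\tfrac12\big(\sqrt{w'_{ab}}\,\nabla_{ab}X'\big)_{\{a,b\}} .
\]
Both martingales satisfy the hypotheses of \eqref{pin}. Take
$\lambda=\log(1+u/r)$ and $x=(1+y)p(u,r)$. Outside an event of probability at
most $4e^{-yu}$ we get $\osc_AX\le(5+3y)p(u,r)$. Now let $r\downarrow\ell(A)$.

For $A=\{a,b\}$, the second inequality of \eqref{osc} gives
$\langle X^a-X^b\rangle_T\le\delta(a,b)^2$. The last claim is then the usual
Bernstein form of \eqref{pin}.
\end{proof}

Optimal wirings need not be trees, so they cannot simply be cut into short arcs.
The following lemma is the substitute.

\begin{lemma}\label{cut}
Let $U$ be finite, $L\ge30000$ and $\ell(U)<L/30000$. There are a set
$Z\subset U$ with $|Z|\le L^2$ and families $\cL_k$, $k\ge1$, of subsets of $U$,
finitely many in all, with the following properties. The sets cover
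$U\setminus Z$, each of them meets $Z$, and
\[
|\cL_k|\le L^{5k},\qquad \ell(A)\le L^{-k}\quad\text{for }A\in\cL_k .
\]
\end{lemma}

\begin{proof}
Put $M=L/30000$ and take a wiring of volume at most $M$ connecting $U$. There is
a finitely supported probability $\mathsf v$, charging every point of $U$, such
that $3M\mathsf v(\{a\})$ is at least the volume of the edges at $a$, for each
$a$. We claim that for $x,z\in U$, $r>0$ and $\kappa=4+\delta(x,z)/r$,
\begin{equation}\label{loc}
\ell\big(\{z\}\cup(U\cap B(x,r))\big)\le102\,M\kappa^2\,\mathsf v(B(x,4r)).
\end{equation}
Let $A$ be the set on the left. Take a feasible $m$ of mass $\ell(A)$ on
$\{\osc_Ag=1\}$, and put
\[
\tilde g=\chi_{x,r}\wedge\big(4|g-g(z)|-1\big)^+ .
\]
This function is $0$ at $z$ and $1$ at some point of $U\cap B(x,r)$, so
$\cE(\tilde g)\ge1$. It vanishes off $B(x,4r)$, and for $a\in B(x,4r)$,
\[
|\nabla_{ab}\tilde g|\le4|\nabla_{ab}g|
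+|\nabla_{ab}\chi_{x,r}|\,1_{\{|g(a)-g(z)|>1/4\}} .
\]
By \eqref{delta}, the event in the indicator has measure at most
$16\kappa^2r^2$. Therefore
\[
\int|\nabla_{ab}\tilde g|\,dm\le34\kappa^2d_1(a,b),\qquad
\int|\nabla_{ab}\tilde g|^2\,dm\le34\kappa^2d_2(a,b)^2 .
\]
Integrating $\cE(\tilde g)\ge1$ proves \eqref{loc}.

Let $\eta=L^{-2}$. For $x\in U$, let $\varrho(x)$ be the least radius of a
closed ball around $x$ of $\mathsf v$-measure at least $\eta$. Go through $U$ in
increasing order of $\varrho$, and put a point in $Z$ if its ball misses those
of the points already in $Z$. Then $|Z|\le L^2$, and every $x$ has a point
$z(x)\in Z$ with $\delta(x,z(x))\le2\varrho(x)$. The points with $\varrho(x)=0$,
grouped with $z(x)$, form at most $L^2$ sets of diameter zero. These sets have
$\ell=0$, and we put them in $\cL_1$.

If $\varrho(x)>0$, let $k(x)$ be the least $k\ge1$ with
$\mathsf v(B(x,8^{-k}\varrho(x)))\ge\eta^{k+1}$. It exists because
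$\mathsf v(\{x\})>0$. For $k=k(x)$ we have
$\mathsf v(B(x,8^{1-k}\varrho(x)))<\eta^k$.

Fix $k$. Go through the points with $k(x)=k$ in decreasing order of $\varrho$,
and keep $x$ if $B(x,8^{-k}\varrho(x))$ misses the balls already kept. At most
$\eta^{-k-1}$ points are kept. The balls around them of radius
$r=2\cdot8^{-k}\varrho(x)$ cover all points with this value of $k$. For each
kept $x$, put $\{z(x)\}\cup(U\cap B(x,r))$ in $\cL_k$. Here
$\kappa\le2\cdot8^k$, so by \eqref{loc} this set has
$\ell\le408\,M\,64^kL^{-2k}\le L^{-k}$.
\end{proof}

The last lemma turns nested sets that are expensive to connect into a large
supremum.

\begin{lemma}\label{tree}
Consider a finite rooted tree with all leaves at depth $k$. Suppose that each
node $v$ carries a centre $x_v\in\Phi$ and a radius $r_v>0$, that $B(x_v,r_v)$
contains the centres of all descendants of $v$, and that the balls $B(x_w,4r_w)$
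of siblings are disjoint. Let $U_v$ be the set of centres of the children of
$v$. If $\sum_{v\text{ not a leaf}}1/\ell(U_v)\le1/33$, then
$s(\Phi)\ge k/(4e)$.
\end{lemma}

\begin{proof}
Starting from the leaves, we construct random points $\theta_v\in B(x_v,r_v)$
and, for inner nodes, independent processes $X^{m_v}$. The point $\theta_v$ will
depend only on the processes of $v$ and its descendants. For a leaf, put
$\theta_v=x_v$.

Let $v$ be an inner node. It has at least two children $w$. Write
$\pi_w(g)=\EE g(\theta_w)$ and $\Sigma=\sum_wr_w^2$, and call $g$ \emph{useful}
if $\max_w\pi_w(g)-\min_w\pi_w(g)\ge1/2$. The bumps $\chi_{x_w,r_w}$ give a
feasible measure of mass $\Sigma/2$ on useful functions. Next take a feasible
$m$ of mass $\ell(U_v)$ on $\{\osc_{U_v}g=1\}$. By \eqref{delta},
$\int|g(x_w)-\pi_w(g)|^2dm\le r_w^2$, so $m$ gives the useful functions mass at
least $\ell(U_v)-16\Sigma$. One of these two masses is at least $\ell(U_v)/33$.
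Hence there is a probability $m_v$ on useful functions such that
$\frac1{33}\ell(U_v)m_v$ is feasible.

Let $w^*$ maximize $\pi_w(X^{m_v})$, and put $\theta_v=\theta_{w^*}$. The
Poisson process has exactly one point with probability $1/e$, so by symmetry
$\EE\max_w\pi_w(X^{m_v})\ge1/(4e)$.

The measure $\sum_vm_v$ is feasible. Put $X=\sum_vX^{m_v}$. The process
$X^{m_v}$ is centred, determines $w^*$, and is independent of
$(X-X^{m_v},(\theta_w)_w)$. Therefore
\[
\EE X(\theta_v)=\EE\max_w\pi_w(X^{m_v})+\sum_w\PP(w^*=w)\,\EE X(\theta_w),
\]
and the lemma follows by induction.
\end{proof}

\noindent{\bf Proof of Theorem \ref{main}.}
Fix a finite $\Phi\subset\Psi$.

\medskip\noindent\emph{Step 1. The upper bound.}
Take any linkage of $\Phi$ and $y\ge1$. By Lemma \ref{link}, with probability at
least $1-4\sum_ie^{-yu_i}\ge1-4e^{1-y}$ the oscillation of $X$ over every link
is at most $8y$ times its price. On $R$, the increments of $X$ have a mixed tail
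for $\sqrt2\,\delta$ and the discrete metric. For such a process the
$\|\cdot\|_{\exp}$ norm of the oscillation is at most $C(\gamma_2+\gamma_1)$,
computed for these two metrics \cite[Theorem 3.5]{d}. The $\gamma_1$ functional
of the discrete metric is at most $C\log|R|$. Following the chains and
optimizing over linkages, we obtain
\begin{equation}\label{up}
\|\osc_\Phi X\|_{\exp}\le C\,\Gamma(\Phi).
\end{equation}
Letting $\Phi\uparrow\Psi$ proves the upper bound.

\medskip
In Steps 2--4 we prove that
\begin{equation}\label{low}
\Gamma(\Phi)\le C(1+s(\Phi)).
\end{equation}
We may assume that $\delta$ separates the points of $\Phi$. Indeed, sets of
diameter zero do not affect $\gamma_2$, and they are links of price zero however
large their weights are. Put $s=s(\Phi)$, $\sigma=1600(1+s)$ and
\[
r_j=\sqrt\sigma\,100^{-j}\quad(j\le0),\qquad
r_j=\sqrt\sigma\,100^{1-2^j}\quad(j\ge0).
\]
Then $r_{j+1}\le r_j/100$. Let $j_0\le0$ be the largest integer for which
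$r_{j_0}$ exceeds the diameter of $\Phi$. Choose $j_1\ge1$ so that $r_{j_1}$ is
smaller than every distance between distinct points of $\Phi$.

\medskip\noindent\emph{Step 2. Weighted partitions.}
A \emph{symmetric Poisson variable of rate $\rho$} is the difference $\xi$ of
two independent Poisson variables of mean $\rho/2$. It satisfies
\begin{equation}\label{tails}
\begin{aligned}
\PP(\xi\ge k)&\ge e^{-\rho}\big(\rho/(2k)\big)^k&&(k=1,2,\dots),\\
\PP(\xi\ge x)&\ge ce^{-Cx^2/\rho}&&(\rho\ge1,\ 0\le x\le\rho).
\end{aligned}
\end{equation}
For the second bound, split $\xi$ into $1\vee\lceil x^2/\rho\rceil$ independent
parts of equal rate, which is at least $1/2$. Each part exceeds its standard
deviation with probability at least $c$.

If $n$ independent copies of $\xi$ satisfy $\EE\max_{i\le n}\xi_i\le D$, then
\begin{equation}\label{sud}
n\le2/\PP(\xi\ge2D).
\end{equation}
Indeed, for $n\ge2$, Jensen's inequality in $\xi_1$ gives
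$\EE(\max_{i\ge2}\xi_i)^+\le D$, and so $\PP(\max_{i\ge2}\xi_i\ge2D)\le1/2$.

By Lemma \ref{dual}(a), each increment $\nabla_{ab}X^m$ can be made symmetric
Poisson of rate $\delta(a,b)^2$. Thus $\delta(a,b)\le C(1+s)$ on $\Phi$, and
$r_{j_0}\le C\sigma$.

Define functions on $\Phi$ by $F_j=0$ for $j\ge j_1$ and, for $j<j_1$,
\[
F_j(x)=\max_Y\ \EE\max_{y\in Y}\big(\xi_y+F_{j+2}(y)\big).
\]
Here $Y$ ranges over the nonempty subsets of $\Phi\cap B(x,2r_j)$ with mutual
distances at least $r_{j+1}$, and the $\xi_y$ are independent symmetric Poisson
variables of rate $r_{j+1}^2/800$. Taking $Y=\{x\}$ shows that
$F_j\ge F_{j+2}\ge0$.

We claim that $F_j\le s$. Unfolding the recursion produces a tree of points $y$
at levels $i=j+1,j+3,\dots$. Give a node $y$ of level $i$ the bump
$\chi_{y,r_i/8}$, which vanishes off $B_y=B(y,r_i/2)$. The balls $B_y$ of
siblings are disjoint, and $B_{y'}\subset B(y,r_i/16)$ for each child $y'$ of
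$y$. Let $m$ put mass $r_i^2/800$ on each of these bumps.

To check that $m$ is feasible, fix $a,b\in\Psi$. The nodes with $a\in B_y$ lie
on one branch. For those with $r_i/16<\delta(a,b)$, the sum of $(r_i/8)^2$ is at
most $5\delta(a,b)^2$. For any other node, except possibly the last one on the
branch, both $a$ and $b$ lie in $B(y,r_i/8)$, where the bump is constant. The
same holds with $a$ and $b$ exchanged. So with masses $(r_i/8)^2$ both
constraints would hold up to a factor $12$, and therefore $m$ is feasible.

Now descend the tree, always moving to the child which attains the maximum inside
the expectation. At the final point, $X^m$ equals the sum of the $\xi_y$ along
the branch, and this sum has mean $F_j(x)$. This proves the claim.

We partition $\Phi$ by Talagrand's greedy procedure \cite{t14}. Let
$\cP_{j_0}=\{\Phi\}$, with any centre. Let $A\in\cP_j$, $j<j_1$, have centre
$x_A\in A$, with $A\subset B(x_A,r_j)$. Choose $y_1\in A$ maximizing $F_{j+2}$,
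and make $A\cap B(y_1,r_{j+1})$ a cell of $\cP_{j+1}$ with centre $y_1$. Repeat
this on what remains of $A$ to obtain $y_2,y_3,\dots$. The cells of $\cP_{j_1}$
are singletons. Cells of different levels are regarded as distinct, and we write
$r_A=r_j$ for $A\in\cP_j$.

Suppose that $\psi\in A$ falls in the $n$-th child of $A$, and write
$n_j(\psi)=n$. Then $F_{j+2}(y_i)\ge F_{j+2}(\psi)$ for $i\le n$. Using
$Y=\{y_1,\dots,y_n\}$ in the definition of $F_j(\psi)$ gives
\[
D_j(\psi):=F_j(\psi)-F_{j+2}(\psi)\ge\EE\max_{i\le n}\xi_{y_i}.
\]
Moreover $D_j\le s$ and $\sum_jD_j\le2s$. For $j<0$ the rate $r_{j+1}^2/800$ is
at least $2(1+s)$. Hence \eqref{tails} and \eqref{sud} yield
\begin{equation}\label{nj}
\log(2n_j)\le C\big(1+D_j^2/r_j^2\big)\quad(j<0),\qquad
\log(2n_j)\le C\big(\sigma+2^j(1+D_j)\big)\quad(j\ge0).
\end{equation}
For $\psi\in A\in\cP_j$ put
\[
H(A)=H_j(\psi)=1+2\sum_{j_0\le i<j}\log(2n_i(\psi)).
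\]
Since $\sum_n(2n)^{-2}<1/2$, we have $\sum_Ae^{-H(A)}\le1$, where the sum runs
over the cells of all levels.

We draw three consequences from \eqref{nj}. First, the subprobability
$\pi=\sum_Ae^{-H(A)}\varepsilon_{x_A}$ satisfies
\begin{align*}
\int_0^{r_{j_0}}\sqrt{\log\frac1{\pi(B(\psi,r))}}\,dr
&\le\sum_jr_j\sqrt{H_{j+1}(\psi)}\le C\sum_jr_j\sqrt{\log(2n_j(\psi))}\\
&\le C\sum_{j_0\le j<0}(r_j+D_j(\psi))+C\sum_{j\ge0}r_j\sqrt{2^j\sigma}\le C\sigma .
\end{align*}
The functional $\gamma_2$ is at most a constant times the supremum over $\psi$
of this integral \cite{t01}. So $\gamma_2(\Phi,\delta)\le C\sigma$.

Second, $|j_0|\le C\log\sigma$ and $D_j^2/r_j^2\le D_j$ for $j<0$. So the set
$R$ of centres of $\cP_0$ satisfies $\log|R|\le\max H_0\le C\sigma$. These
centres will be the roots.

Third, for $j\ge0$ put
\[
\vartheta_j(\psi)=(j+1)2^{-j}\sigma+\sum_{0\le i<j}2^{i-j}D_i(\psi).
\]
Then $\sum_j\vartheta_j\le C\sigma$ and
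$2^{-j}(\sigma+H_j)\le C(1+\vartheta_j)$. Consequently, if $u\le CH_j(\psi)$ and
$l\le r_{(j-1)^+}^2$, then
\begin{equation}\label{price}
p(u,l)\le p(u+\sigma,l)\le C2^{-j}(u+\sigma)\le C(1+\vartheta_j(\psi)).
\end{equation}
Chaining through every level would pay the term $1$ in \eqref{price} a total of
$j_1$ times. The next two steps reduce this to $O(\sigma)$ times.

\medskip\noindent\emph{Step 3. Ranks.}
From now on only cells of levels $j\ge0$ are considered. Cells of level $j_1$
have rank $0$. For any other cell $A$, let $k$ be the largest rank of its
children. Go through its strict descendants $A'$ of rank $k$, deepest level
first, and keep $A'$ if $B(x_{A'},4r_{A'})$ misses the balls already kept. Let
$U(A)$ be the set of centres of the kept cells. Then
\begin{equation}\label{near}
\delta(x_{A'},U(A))<8r_{A'}\quad\text{for every strict descendant $A'$ of rank }k.
\end{equation}
If $\ell(U(A))\ge33e^{H(A)}$, we call $A$ \emph{raised} and give it rank $k+1$.
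Otherwise it has rank $k$.

A cell of rank $k$ yields a tree of depth $k$ as in Lemma \ref{tree}. Its nodes
are cells, with their centres and radii. A node $A$ of positive rank contains a
raised cell $\tilde A$ of the same rank, reached by descending from $A$. We take
the cells kept for $\tilde A$ as the children of the node $A$. Distinct nodes
give distinct cells $\tilde A$, so $\sum1/\ell(U(\tilde A))\le1/33$. By Lemma
\ref{tree}, every rank is at most $4es$.

\medskip\noindent\emph{Step 4. The linkage.}
To a cell $A$ of level $j$ we attach the following links.
\begin{itemize}
\item[(i)] If $j\ge1$, take the pair formed by $x_A$ and the centre of its
parent, with weight $H(A)+2$.
\item[(ii)] If $j\ge1$ and $A$ has the rank of its parent, let $A^*$ be its
highest ancestor of that rank. Take the pair formed by $x_A$ and a nearest point
of $U(A^*)$, with weight $H(A)+2$. Since $A^*$ is not raised, \eqref{near} shows
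that this pair has $\ell\le64r_j^2\le r_{j-1}^2$.
\item[(iii)] If $j<j_1$ and $A$ is not raised, apply Lemma \ref{cut} to $U(A)$
with $L=10^6e^{H(A)}$. Take the pairs $\{x_A,z\}$, $z\in Z$, with weight
$H(A)+2+2\log L$.
\item[(iv)] In the same case, take the sets of $\cL_k$, with weight
$H(A)+2+6k\log L$.
\end{itemize}
The sum of $e^{-u}$ over all links is at most $4e^{-2}<1$. By \eqref{price},
links of types (i)--(iii) cost at most $C(1+\vartheta_j(\psi))$ for any
$\psi\in A$. A link of type (iv) has weight at most $Ck\log L$ and
$\ell\le L^{-k}$, so it costs at most $C$.

Let $A_0\supset\dots\supset A_{j_1}=\{\psi\}$ be the cells containing $\psi$.
Their ranks are nonincreasing, so the levels split into at most $4es+1$ maximal
intervals $[j,i]$ of constant rank. If $i>j$, we pass from $x_{A_i}$ to
$U(A_j)$ by a link (ii), then to $Z$ by a link (iv) if necessary, and then to
$x_{A_j}$ by a link (iii). If $j\ge1$, a link (i) leads on to $x_{A_{j-1}}$. The
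interval costs at most $C(1+\vartheta_i(\psi)+\vartheta_j(\psi))$. So the chain
from $\psi$ to the root $x_{A_0}$ costs at most $C\sigma$. This proves
\eqref{low}.

\medskip\noindent\emph{Step 5. Conclusion.}
Put $l=\ell(\Phi)$, and take a feasible $m$ of mass $1\wedge l$ on
$\{\osc_\Phi g=1\}$. Considering the event of exactly one point, we get
\begin{equation}\label{one}
\PP(\osc_\Phi X^m\ge1)\ge(1\wedge l)/e .
\end{equation}
If $\ell(\Psi)\ge1$, it follows that $\sup_\Phi s(\Phi)\ge1/(2e)$. Then
\eqref{low} gives $\Gamma\le C\sup_\Phi s(\Phi)$, which implies both lower
bounds.

If $\ell(\Psi)<1$, then \eqref{one} gives
$\|\osc_\Phi X^m\|_{\exp}\ge1/\log(1+e/l)\ge c\,p(1,l)$. A single link shows
that $\tau(\Phi)\le p(1,l)$. By Lemma \ref{dual}, any $N\ge2$ points of $\Phi$
at mutual distances at least $8r$ satisfy $Nr^2\le2l$. Dudley's entropy bound
therefore gives $\gamma_2(\Phi,\delta)\le C\sqrt l\le Cp(1,l)$. This completes
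the proof. \qed

\bigskip\noindent{\bf Proof of Theorem \ref{bern}.}
Let $h$ and $R$ be as in the definition of $\beta$, and fix $\Phi$. Take a
wiring as in the definition of $\ell_h(\Phi|R)$, with
\[
\sum\big(w_{ab}\,d_1(a,b)/h+w'_{ab}\,d_2(a,b)^2/h^2\big)\le2 .
\]
The truncation argument for \eqref{osc}, applied to $(g-\max_Rg)^+$, gives
\[
\max_\Phi X\le\max_RX+N_1(X)+N_2(X).
\]
By \eqref{D}, $\EE|\nabla_{ab}X|\le2d_1(a,b)$ and
$\EE|\nabla_{ab}X|^2\le d_2(a,b)^2$. So $\EE N_1(X)\le4h$ and
$\EE N_2(X)\le\sqrt2\,h$.

Let $S$ be the compensator of
$\sum(e^{\Delta X^\psi/2}-1-\Delta X^\psi/2)$. The Dol\'eans-Dade formula shows
that $e^{X^\psi/2-S}$ is a supermartingale; see \cite{v} or
\cite[Section 2]{wls}. Since $e^x-1-x\le x^2/2+\sum_{k\ge3}(x^+)^k/k!$,
condition \eqref{B} gives $S_T\le1/4$. Thus $\EE\max_RX\le2\log|R|+1/2$.
Altogether $\EE\max_\Phi X\le8h$, which proves the upper bound.

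For the lower bound, let $h<\beta$ exceed a sufficiently large universal
constant. In the rest of the proof, feasibility and $\delta$ refer to the
metrics $d_1/h$ and $d_2/h$. Put $r=e^{-h/4}$. We claim that there are a finite
set $A$ and a feasible probability $m$ on $\{\osc_Ag=1\}$ such that
\begin{equation}\label{rare}
\int g(\psi)^2\,dm\le e^{-h/2}\quad\text{for all }\psi\in\Psi .
\end{equation}
If $\Psi$ has $\lceil e^h\rceil$ points $x_i$ at mutual distances at least $r$,
take the uniform law on the bumps $\chi_{x_i,r/8}$. It is feasible because
$e^{-h}\le r^2/128$. Otherwise a maximal $r$-separated set $R$ has
$\log|R|\le h$. As $h<\beta$, some $\Phi$ has $\ell_h(\Phi|R)>1$. Lemma
\ref{dual}(a) gives a feasible probability on
$\{g|_R=0,\ \max_\Phi g=1\}$, and \eqref{rare} follows from \eqref{delta}.

Let $\zeta$ be an independent symmetric Poisson variable of rate $1/2$, and put
\[
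X(\psi)=\tfrac h4X^m(\psi)+\zeta .
\]
This is a family of Poisson integrals satisfying \eqref{D}. By \eqref{rare},
$\int(hg(\psi)/4)^kdm\le k!\,e^{-h/4}$ for $k\ge2$. Hence
$1/2\le C(W^\psi)_T\le1$ and $Q(W^\psi,k)_T\le k!/4$ for $k\ge3$, so \eqref{B}
holds. Finally, the event of exactly one point and symmetry give
$\EE\max_AX\ge h/(8e)$. \qed

\begin{remark}
The splitting into a Gaussian part above a critical scale and a Poissonian part
below it goes back to Gin\'e and Zinn \cite{gz}. For small $r$ the price
$p(u,r)$ is close to $u/\log(1/r)$. This ratio appears in \cite{ck} and in the
sufficient condition of \cite[Theorem 5]{bck}, which covers the disagreements of
a given binary vector by boundedly many rare events. Links play a similar role,
but they are determined by the metrics alone.
\end{remark}

\section{Applications}

We first evaluate both functionals for martingales whose brackets have Lipschitz
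square roots in a Euclidean parameter. Let $\log^*J$ be the number of times one
must apply $\log_2$ to bring $J$ down to at most $1$.

\begin{theorem}\label{lattice}
Let $\Psi=([0,1]\cap2^{-J}\mathbb Z)^q$ with $J\ge2$, let $d_2$ be the Euclidean
distance, and let $d_1$ be absent. Up to constants depending on $q$, the
functionals have the following orders:
\[
\begin{array}{l|ccc}
&q=1&q=2&q\ge3\\\hline
\Gamma\ \text{\rm(bounded jumps)}&1&\log^*J&\log J\\
\beta\ \text{\rm(Bernstein condition)}&1&\sqrt J&J
\end{array}
\]
\end{theorem}

\begin{proof}
In this proof constants depend on $q$, and we may take $J$ large. We have
$\gamma_2(\Psi,\delta)\asymp1$. For $q=1$ the Cauchy--Schwarz inequality gives
$\ell(\Psi)\le1$, which settles both entries.

Let $q\ge2$. Call the points of $2^{-j}\mathbb Z^q$ points of level $j$, and let
$A_{j,j'}$ be the set of points of level $j'\le J$ in a closed dyadic cube of
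side $2^{-j}$. Bumps show that
\begin{equation}\label{cube}
\ell(A_{j,j'})\ge c\,2^{q(j'-j)}4^{-j'} .
\end{equation}
For $q=2$ and $n=j'-j\ge1$ we have
\begin{equation}\label{square}
\ell(A_{j,j'})\asymp4^{-j}n .
\end{equation}
The upper bound holds because a square grid of side $2^n$ with unit resistors
has resistance diameter $O(n)$ \cite{crrst}. For the lower bound, by
\eqref{cube} we may take $n\ge2$. Consider the spikes
\[
g_y(x)=1\wedge\frac{\log_2^+(2^{-j-1}/|x-y|)}{n-1}.
\]
Their Dirichlet integral is at most $C/n$, so
$\int|\nabla_{ab}g_y|^2dy\le C|a-b|^2/n$. Thus the image of the measure
$cn\,dy$ on $[0,1]^2$ is feasible. For $y$ in the dyadic square, $g_y$ has
oscillation one on $A_{j,j'}$. This proves \eqref{square}.

To bound $\tau$ from above, take the corners as roots and use levels
$0=j_0<j_1<\cdots$, stopped at $J$. For $q=2$, let $j_{i+1}=j_i+2^{j_i}$ and use
the links $A_{j_i,j_{i+1}}$. For $q\ge3$, let $j_{i+1}=2j_i+1$ and link each
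point of level $j_{i+1}$ to a nearest point of level $j_i$. In both cases the
weights $C(j_i+1)$ are allowed and $\ell\le C2^{-j_i}$. So each link costs at
most $C$, and the number of levels is $O(\log^*J)$ or $O(\log J)$ respectively.

To bound $\Gamma$ from below we use Lemma \ref{tree}, with a new sequence of
levels starting from $j_0=0$. A node of depth $i$ is a point of level $j_i$, with
radius $2^{-j_i-3}$. Its children are the points of level $j_{i+1}$ in an
adjacent dyadic cube of side $2^{-j_i-q-4}$. There are at most $C2^{qj_i}$ nodes
of depth $i$, so it suffices to have $\ell(U_v)\ge C'2^{(q+1)j_i}$ for a large
$C'$. By \eqref{square} and \eqref{cube}, this holds with
$j_{i+1}=C''32^{j_i}$ for $q=2$, and with $j_{i+1}=C''(j_i+1)$ for $q\ge3$, where
$C''$ is a large integer. The resulting depths are of order $\log^*J$ and
$\log J$, and \eqref{up} concludes.

For $\beta$, note that $\ell_h=h^{-2}\ell_1$. Let $q=2$. One root and
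\eqref{square} give $\beta\le C\sqrt J$. Conversely, let $|R|\le e^h$ with
$h\le c\sqrt J$, and use the spikes with $j=\lceil h\rceil+1$ and $j'=J$. Those
that vanish on $R$ have centres filling at least half of the unit square. Hence
$\ell_h(\Psi|R)\ge c'J/h^2>1$ if $c$ is small.

Let $q\ge3$. The choice $R=\Psi$ gives $\beta\le CJ$. If $|R|\le e^h$ with
$h\le J$, the indicators of the points outside $R$ give
$\ell_h(\Psi|R)\ge c2^J/h^2>1$.
\end{proof}

\begin{remark}
Bounded jumps and the Bernstein condition are interchangeable for one
martingale, but Theorem \ref{lattice} shows that they are far from
interchangeable for a family. Also, the growth of $\Gamma$ in the plane cannot be
seen with set-indexed Poisson integrals. If all increments have jumps in
$\{0,\pm1\}$, then $\EE|\nabla_{ab}X|\le2|a-b|^2$. Summing along a nearest
neighbour path through the lattice gives $\EE\osc_\Psi X\le C$.
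\end{remark}

We now turn to function-indexed empirical processes, as in
\cite[Section 3]{wls}. Let $(Y_k)$ be an adapted sequence, and let $f_\psi$,
$\psi\in\Psi$, be measurable functions with values in $[0,1]$ such that
\begin{equation}\label{emp}
\begin{aligned}
\EE\big[\,|f_a-f_b|(Y_k)\,\big|\,\mathcal F_{k-1}\big]&\le d_1(a,b),\\
\EE\big[(f_a-f_b)^2(Y_k)\,\big|\,\mathcal F_{k-1}\big]&\le d_2(a,b)^2 .
\end{aligned}
\end{equation}
Put
\[
X_n(\psi)=\sum_{k=1}^n\big(f_\psi(Y_k)-\EE[f_\psi(Y_k)\,|\,\mathcal F_{k-1}]\big),
\qquad \mathcal R_n=\sup\frac1n\,\EE\osc_\Psi X_n ,
\]
where the supremum is over all such sequences and classes. Let $\Gamma_n$ be the
functional $\Gamma$ for the metrics $nd_1$ and $\sqrt n\,d_2$. This change of
metrics multiplies $\ell$ by $n$.

\begin{theorem}\label{gc}
Suppose that $(\Psi,\delta)$ has diameter at most one.
\begin{itemize}
\item[\rm(a)] If $n\ell(\Psi)\ge1$, then
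$c\min(1,\Gamma_n/n)\le\mathcal R_n\le C\min(1,\Gamma_n/n)$. The lower bound
holds already for i.i.d.\ sequences.
\item[\rm(b)] If $\Gamma<\infty$, then for all $n\ge2$,
\[
\mathcal R_n\le C\Big(\frac{\sup_\Phi\gamma_2(\Phi,\delta)}{\sqrt n}
+\frac{(1+\Gamma)\log n}{n}\Big).
\]
\item[\rm(c)] If $\Gamma=\infty$, there are an i.i.d.\ sequence and a class
satisfying \eqref{emp} for which the Glivenko--Cantelli property fails.
\end{itemize}
\end{theorem}

\begin{proof}
(a) The family $X_n/2$ satisfies \eqref{J}, and \eqref{D} for the scaled
metrics. Also $\osc_\Psi X_n\le2n$. So the upper bound holds for every $n$.

For the lower bound, let $s$ denote $s(\Phi)$ for the scaled metrics. By Step 5
we can choose $\Phi$ with $s\ge c\max(1,\min(n,\Gamma_n))$. Fix $\psi_0\in\Phi$.
There is a measure $m$, feasible for $d_1,d_2$, such that
\[
V=\max_{\psi\in\Phi}|X^{nm}(\psi)-X^{nm}(\psi_0)|
\]
has $\EE V\ge s/2$. By \eqref{up} and \eqref{low}, $\EE V^2\le Cs^2$. The
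Paley--Zygmund and Markov inequalities give $\PP(s/4\le V\le C_1s)\ge c$ for a
universal $C_1$. Put $\kappa=\min(1/2,n/(C_1s))$.

The odd function $t\mapsto n\arg(1+(e^{it}-1)/n)$ has derivative
\[
\operatorname{Re}\frac1{(1-1/n)e^{-it}+1/n}\ge\cos t\ge\frac12,
\qquad|t|\le\frac\pi3 .
\]
So it has an odd $2$-Lipschitz inverse $\alpha$ on $[-1/2,1/2]$. Let the $Y_k$
be independent signed Poisson configurations of intensity $m$, and define
\[
a_\psi(\epsilon,g)=\epsilon\,\alpha\big(\kappa(g(\psi)-g(\psi_0))\big),\qquad
\varphi_\psi(Y)=\exp\Big(i\sum_{x\in Y}a_\psi(x)\Big).
\]
The increments of $\psi\mapsto a_\psi(\epsilon,g)$ are bounded by those of $g$,
and the signs are symmetric. Hence both classes
$(1+\operatorname{Re}\varphi_\psi)/2$ and $(1+\operatorname{Im}\varphi_\psi)/2$
satisfy \eqref{emp}. By \eqref{delta},
\[
\EE\varphi_\psi=\exp\Big(-\int(1-\cos a_\psi)\,dm\Big)\ge e^{-1/2}.
\]

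Let $\Pi$ be the superposition of $Y_1,\dots,Y_n$, and use it to define
$X^{nm}$. Given $\Pi$, its points belong to $Y_k$ independently, each with
probability $1/n$. Thus
\[
\EE[\varphi_\psi(Y_k)\,|\,\Pi]=\prod_{x\in\Pi}\Big(1+\frac{e^{ia_\psi(x)}-1}{n}\Big).
\]
By the choice of $\alpha$, this number has argument
$\theta_\psi=\kappa(X^{nm}(\psi)-X^{nm}(\psi_0))/n$. Its distance from
$\EE\varphi_\psi$ is therefore at least $e^{-1/2}|\sin\theta_\psi|$. With
probability at least $c$, the number $\max_\Phi|\theta_\psi|$ lies between
$c\min(1,s/n)$ and $1$. By Jensen's inequality,
\begin{equation}\label{dev}
\EE\max_{\psi\in\Phi}\Big|\frac1n\sum_{k=1}^n\varphi_\psi(Y_k)-\EE\varphi_\psi\Big|
\ge c\min(1,s/n).
\end{equation}
As $\varphi_{\psi_0}=1$, one of the two real classes gives the lower bound.

(b) The $\gamma_2$ term is multiplied by $\sqrt n$, so only $\tau$ needs
attention. Take a linkage of $\Phi$ of value at most $S=1+\Gamma$, and discard
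the links of price above $S$. If a link has $u\ge n^2\ell(A)$, its price at most
doubles when $\ell$ is multiplied by $n$. Call the other links \emph{bad}. A bad
link has $\ell(A)\le S$ and $u\le S\log(1+n^2)$, so there are at most
$(1+n^2)^S$ of them.

Apply Lemma \ref{cut} to each bad link, with $L=30000n^2S$, and add $Z$ to the
roots. The logarithm of the number of roots is then at most $CS\log n$. Replace
the bad link by the sets of $\cL_k$, with weights $u+6k\log L$. These sets have
$n\ell\le L^{-k/2}$, so their new price is at most $CS$. Follow each old chain
up to its first bad link, and reach a root from there by at most one new link.
The new linkage has value at most $CS\log n$, and the upper bound in (a)
concludes.

(c) By \eqref{low}, $\sup_\Phi s(\Phi)=\infty$. Since $\EE\max_\Phi X^m$ is
subadditive in $m$, the same is true for the metrics $2^{-n}d_1$ and
$2^{-n/2}d_2$. For each $n$, apply the construction of (a) to these metrics, with
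sample size $n$ and $s\ge n$. Call the resulting functions $\varphi^{(n)}_\psi$.

On the product space put $\varphi_\psi=\prod_n\varphi_\psi^{(n)}$. The series of
phases converges almost surely and in $L^2$, and the two real classes again
satisfy \eqref{emp}. We have $\prod_{l\ne n}\EE\varphi^{(l)}_\psi\ge e^{-1/2}$.
Conditioning on the $n$-th coordinates and using \eqref{dev} shows that the
expected uniform deviation of $(\varphi_\psi)$ is at least $c$ for every $n$. So
at least one of the two real classes is not Glivenko--Cantelli.
\end{proof}

\begin{remark}
Theorem \ref{gc} is a dichotomy. If $L^1$ and $L^2$ bounds on the increments
force the uniform law of large numbers for all bounded i.i.d.\ classes, then they
force the rate $n^{-1/2}$, even for adapted sequences. Part (b) has the form of
the bound of \cite{ck} for independent binary coordinates. The covering number
condition of \cite[Theorem 4]{bck} gives spanning trees of bounded
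$d_1$-length. It therefore implies $\ell(\Psi)<\infty$, a case in which a single
link already shows that $\Gamma<\infty$.
\end{remark}

\end{document}
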